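# Parametric min-cut trees from a single concave function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let arc $i$ of an undirected network have capacity $\min\{b_i,\lambda\}$, where $\lambda\ge 0$ is a parameter. Aneja, Chandrasekaran and Nair showed that $2m-\Delta$ min-cut trees, each valid on an interval of $\lambda$, give the minimum cuts for all pairs of nodes and all $\lambda$. Here $m$ is the number of arcs and $\Delta$ is the largest degree.

We give a short proof, which counts the slopes of one concave function and lowers the bound to $m-\Delta+1$. The trees and their intervals are found in strongly polynomial time by at most $m-\Delta+1$ min-cut tree computations. If parallel arcs are allowed, the bound on the number of intervals is best possible.

*Keywords:* Gomory–Hu trees; Parametric minimum cuts; Concave functions

## 1. Introduction

Let $G$ be an undirected network with a set $N$ of $n$ nodes, a set $A$ of $m\ge1$ arcs, and capacities $b_i>0$, $i\in A$. Parallel arcs are allowed and loops are not. Let $\Delta$ be the largest number of arcs meeting a node. By a *tree* we mean any tree with node set $N$. Its edges are called *links*, and they need not be arcs of $G$. Deleting a link splits $N$ in two, and the capacity of the resulting cut of $G$ is the *value* of the link. A tree is a *min-cut tree* if, for all distinct nodes $x$ and $y$, the least value on its $x$–$y$ path equals the capacity $v(x,y)$ of a minimum cut separating $x$ from $y$.

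Our proof assumes one result on cuts, the theorem of Gomory and Hu [6]: *for any nonnegative capacities a min-cut tree exists, and one can be constructed by $n-1$ maximum flow computations.* The construction takes strongly polynomial time.

The effect of changing capacities on these trees was already studied by Elmaghraby [5], and parametric cut problems are surveyed in [8]. Aneja, Chandrasekaran and Nair [1] considered the network $G(\lambda)$ with capacities $\min\{b_i,\lambda\}$. A *spectrum* is a division of $[0,\infty)$ into intervals, each supplied with a tree that is a min-cut tree of $G(\lambda)$ throughout that interval. Their main result is that a spectrum with at most $2m-\Delta$ intervals exists and can be found in strongly polynomial time. Theirs is the only earlier proof known to us. It first develops an analysis and an algorithm for a single pair of nodes. It then adds up the slopes of the min-cut functions of the linked pairs, and compares these sums for successive trees, in which different pairs are linked.

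Our proof needs neither the single-pair analysis nor a comparison of successive trees. It uses the known fact that the min-cut trees are exactly the trees of least total link value. Hu [7] proved that a min-cut tree minimizes this total, and expressed the total through path lengths as we do below. The equivalence also follows from de Pina's theorem on minimum cut bases [2], for which see DeVos, Rogers and Wesolek [3]. Counting integral slopes and bounding the first slope by degrees are ideas of [1]. What we add is to apply them to the minimum of the total over all trees, after removing a term common to all trees.

Section 2 proves the equivalence directly. Section 3 deduces the bound $m-\Delta+1$, gives the algorithm, and ends with an example in which the bound is attained. Section 4 notes two applications.

## 2. Min-cut trees for fixed capacities

Fix any nonnegative capacities, and let the *weight* $w(T)$ of a tree $T$ be the sum of the values of its links. The proof below uses the threshold count familiar from the theory of minimum spanning trees.

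**Lemma 1.** *A tree is a min-cut tree if and only if it has minimum weight.*

**Proof.** Let $v_T(x,y)$ be the least value on the $x$–$y$ path of a tree $T$. Every link of that path gives a cut separating $x$ from $y$. Hence $v_T\ge v$, with equality for all pairs exactly when $T$ is a min-cut tree.

For $\theta\ge0$, the links of value greater than $\theta$ form a forest on $N$. Let $P_T(\theta)$ be the partition of $N$ into its components. Distinct nodes $x,y$ lie in the same part exactly when $v_T(x,y)>\theta$. The forest has $n-|P_T(\theta)|$ links, so

$$w(T)=\int_0^\infty\bigl(n-|P_T(\theta)|\bigr)\,d\theta .$$

Let $T^*$ be a min-cut tree. Since $v_{T^*}=v\le v_T$, the partition $P_{T^*}(\theta)$ refines $P_T(\theta)$ for every $\theta$. If $T$ is a min-cut tree, the partitions always agree, and $w(T)=w(T^*)$. Otherwise $v(x,y)<v_T(x,y)$ for some pair. The refinement is then proper for all $\theta$ between these two numbers, and $w(T)>w(T^*)$. □

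## 3. Parametric min-cut trees

For a tree $T$ and an arc $i$, let $1+a_i(T)$ be the number of links on the path of $T$ joining the ends of $i$. Thus $a_i(T)$ is a nonnegative integer. Arc $i$ belongs to the cuts of precisely these links. The weight of $T$ in $G(\lambda)$ is therefore $\sum_{i\in A}\min\{b_i,\lambda\}+f_T(\lambda)$, where

$$f_T(\lambda)=\sum_{i\in A}a_i(T)\min\{b_i,\lambda\}.$$

The first sum does not depend on $T$. Put $F(\lambda)=\min_T f_T(\lambda)$, the minimum being over all trees. By Lemma 1,

$$T\text{ is a min-cut tree of }G(\lambda)\iff f_T(\lambda)=F(\lambda).\tag{1}$$

**Theorem 2.** *The half-line $[0,\infty)$ can be divided into at most $m-\Delta+1$ closed intervals so that any min-cut tree for an interior point of an interval is a min-cut tree throughout that interval.*

**Proof.** Each $f_T$ is concave, nondecreasing and piecewise linear, has integral slopes, and vanishes at $0$. As the minimum of finitely many such functions, $F$ has the same properties.

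For the star centred at a node of degree $\Delta$, the coefficient $a_i$ is $0$ on the $\Delta$ arcs meeting the centre and $1$ on the others. Hence $F(\lambda)\le(m-\Delta)\lambda$. The slopes of the maximal linear pieces of $F$ are thus distinct integers in $\{0,\dots,m-\Delta\}$, and there are at most $m-\Delta+1$ pieces.

Let $T$ be a min-cut tree at an interior point of a piece. On that piece $f_T-F$ is concave and nonnegative, and by (1) it vanishes at an interior point. It therefore vanishes on the whole piece, and (1) completes the proof. □

Since $m-\Delta+1\le 2m-\Delta$, this gives the bound of [1]. The bound does not depend on how ties between trees are broken. If $\lambda$ increases from $0$, and each tree is used on an interval of positive length and kept as long as it is valid, then the tree can change only at a breakpoint of $F$.

To compute a spectrum we trace $F$ by the line intersection method of Eisner and Severance [4]. The shortcut for slopes that differ by one is taken from the single-pair algorithm of [1].

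For $\mu>0$, let $T_\mu$ be the tree returned for $G(\mu)$ by a fixed implementation of the Gomory–Hu construction. Define the line

$$h_\mu(\lambda)=q_\mu\lambda+\sum_{i:\,b_i\le\mu}a_i(T_\mu)\,b_i,\qquad\text{where}\quad q_\mu=\sum_{i:\,b_i>\mu}a_i(T_\mu).$$

To *probe* $\mu$ is to compute $T_\mu$ and $h_\mu$. The line is obtained from $f_{T_\mu}$ by replacing each $\min\{b_i,\lambda\}$ with one of its two arguments. Together with (1), this gives

$$F\le f_{T_\mu}\le h_\mu\ \text{ on }[0,\infty),\quad\text{with equality at }\mu.\tag{2}$$

We need two consequences.

(a) *If $\mu<\nu$, then either $h_\mu=h_\nu$, or $q_\mu>q_\nu$ and the lines cross at a point of $[\mu,\nu]$.* Indeed, $h_\mu-h_\nu$ is nonpositive at $\mu$ and nonnegative at $\nu$.

(b) *If $h_\mu(\gamma)=F(\gamma)$, then $T_\mu$ is a min-cut tree on the closed interval between $\mu$ and $\gamma$.* Indeed, concavity gives $F\ge h_\mu$ there, so (2) holds with equality and (1) applies.

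**Algorithm.** *Envelope*

*Step 0:* Probe $\alpha=\frac12\min_i b_i$. If $q_\alpha=0$, assign $T_\alpha$ to $[0,\infty)$ and stop. Otherwise probe $\beta=\max_i b_i$, assign $T_\alpha$ to $[0,\alpha]$ and $T_\beta$ to $[\beta,\infty)$, and start a list containing $[\alpha,\beta]$.

*Step 1:* If the list is empty, stop. Otherwise remove an interval $[\mu,\nu]$ from it and solve $h_\mu(\gamma)=h_\nu(\gamma)$ for $\gamma$. If $q_\mu-q_\nu=1$, go to Step 3.

*Step 2:* Probe $\gamma$. If $h_\gamma(\gamma)<h_\mu(\gamma)$, add $[\mu,\gamma]$ and $[\gamma,\nu]$ to the list and go to Step 1.

*Step 3:* Assign $T_\mu$ to $[\mu,\gamma]$ and $T_\nu$ to $[\gamma,\nu]$. Go to Step 1.

**Theorem 3.** *Algorithm Envelope makes at most $m-\Delta+1$ probes and yields a spectrum with at most that many intervals. It runs in strongly polynomial time and solves at most $(n-1)(m-\Delta+1)$ maximum flow problems.*

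**Proof.** We have $h_\alpha(\lambda)=q_\alpha\lambda$, and $q_\alpha\le m-\Delta$ because $F(\alpha)\le(m-\Delta)\alpha$. If $q_\alpha=0$, then $f_{T_\alpha}=F=0$ everywhere and one probe suffices. Suppose $q_\alpha>0$. The assignments in Step 0 are correct, by (b) with $\gamma=0$ and because $G(\lambda)=G(\beta)$ for $\lambda\ge\beta$.

Every listed interval $[\mu,\nu]$ has $q_\mu>q_\nu$, so that $\gamma$ is defined and lies in $[\mu,\nu]$ by (a). This holds initially, since $q_\beta=0$. When Step 2 splits an interval, $h_\gamma$ differs from both $h_\mu$ and $h_\nu$. Then $\mu<\gamma<\nu$, and (a) gives $q_\mu>q_\gamma>q_\nu$.

Whenever Step 3 is reached, $F(\gamma)=h_\mu(\gamma)=h_\nu(\gamma)$. If we come from Step 2, this follows from (2) and the failure of the test. If we come directly from Step 1, no integer lies strictly between $q_\nu$ and $q_\mu$. By (a) the uncomputed line $h_\gamma$ then equals $h_\mu$ or $h_\nu$, and $F(\gamma)=h_\gamma(\gamma)$ gives the claim. So the assignments in Step 3 are correct by (b).

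A listed interval with slope difference $r=q_\mu-q_\nu$ costs at most $r-1$ probes, including those for its subintervals. If it is not split, it costs no probe when $r=1$ and one probe when $r\ge2$. If it is split into intervals with differences $r_1+r_2=r$, induction bounds the cost by $1+(r_1-1)+(r_2-1)=r-1$. The algorithm thus stops after at most $2+(q_\alpha-1)\le m-\Delta+1$ probes, with all of $[0,\infty)$ assigned. Each interval assigned to $T_\mu$ has $\mu$ as an end, so these intervals merge into at most one for each probe.

A probe takes one Gomory–Hu construction and $O(mn)$ further operations. Every $\gamma$ is an integer combination of the $b_i$, with coefficients at most $n$ in absolute value, divided by a positive integer at most $m$. For rational data all numbers therefore have polynomial size, and the algorithm is strongly polynomial. □

**An Example.** Take three nodes $x,y,z$. Join $x$ to $y$ by arcs of capacities $3,3$, join $x$ to $z$ by arcs of capacities $1,1,5$, and join $y$ to $z$ by arcs of capacities $5,5,5$. Then $m-\Delta+1=8-6+1=3$. Each tree is a path, which we call $X$, $Y$ or $Z$ after its middle node, and

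$$f_X=3\min\{5,\lambda\},\qquad f_Y=2\min\{1,\lambda\}+\min\{5,\lambda\},\qquad f_Z=2\min\{3,\lambda\}.$$

Step 0 probes $\frac12$ and $5$. It finds the tree $Z$ both times, with the lines $2\lambda$ and $6$. These cross at $3$, where a third probe finds $Y$ and the line $\lambda+2$. Both slope differences are now $1$, so no further probe is made. The spectrum is $Z$ on $[0,2]$, $Y$ on $[2,4]$ and $Z$ on $[4,\infty)$.

This is the case $k=2$ of a construction valid for every $k\ge1$. Take two arcs of capacity $2j+1$ for each $j=0,\dots,k-1$, and one such arc for $j=k$. Let them join $x$ to $z$ when $j$ is even, and $x$ to $y$ when $j$ is odd. Add $k+1$ arcs of capacity $2k+1$ between $y$ and $z$. The pairs $xy$, $xz$, $yz$ then carry $k$, $k+1$, $k+1$ arcs, so $m-\Delta=k$.

The slope of $f_Y-f_Z$ is $+1$ on $[0,1]$, $-1$ on $[1,3]$, and continues to alternate up to $2k+1$. At $\lambda=2j+1$, for $0\le j\le k$, we thus have $f_Y-f_Z=(-1)^j$, and also $f_X=(k+1)\lambda>f_Z$. By (1), the unique min-cut tree at these $k+1$ points alternates between $Z$ and $Y$. Every spectrum therefore has at least $k+1=m-\Delta+1$ intervals. The construction uses parallel arcs, and we do not claim that the bound is exact without them.

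## 4. Applications

### 4.1. A specified pair of nodes

The single-pair results of [1] follow from the same argument. In Section 3, replace the trees by the cuts separating $s$ from $t$, and let $a_i$ be $1$ on the arcs of the cut and $0$ elsewhere. Then $F$ is the minimum cut capacity, and the analogue of (1) holds by definition. The cut around $s$ takes the place of the star. If $s$ has degree $d_s$, it follows that $F$ has at most $d_s$ breakpoints and is found by at most $d_s+1$ maximum flow computations. Without parallel arcs, $d_s\le n-1$.

### 4.2. Arc destruction and multiroute flows

In [1, Section 4], the maximum residual flow after the loss of an arc and the maximum multiroute flow values are read from the parametric min-cut function of the pair concerned. On each interval of a spectrum, that function is the least of the link values along a tree path, and each link value is an explicit sum of terms $\min\{b_i,\lambda\}$. The functions for all pairs are therefore available after the at most $(n-1)(m-\Delta+1)$ maximum flow computations of Theorem 3.
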